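# Does identifying an ARMA model first cost anything? Exact minimax risks and the AIC–BIC conflict

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Yang (2005) proved that in linear regression no consistent model selection rule is minimax-rate optimal, and drew from this an objection to the Box–Jenkins practice of identifying the model first. Does the conflict occur in the Box–Jenkins models themselves? We answer this by finding the minimax risk for estimating the conditional means of a Gaussian ARMA$(p,q)$ series over the whole parameter region, unit roots included. With $\nu=\min(p,q)$, this risk is of order $1/n$ if $\nu=0$, is asymptotic to $2n^{-1}\log\log n$ if $\nu=1$, and is asymptotic to $2\lfloor\nu/2\rfloor n^{-1}\log n$ if $\nu\ge2$. The conflict occurs for pure autoregressions and pure moving averages, and for no other order: a single consistent procedure attains the minimax risk, with the exact constant, on every mixed model in a finite list. When $\nu\ge2$, Bayesian model averaging with ordinary fixed priors is also minimax-rate optimal.

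*Some key words:* AIC; ARMA model; BIC; Consistency; Local entropy; Minimax risk; Model averaging; Root cancellation.

## 1. INTRODUCTION

### 1·1. *Motivation*

A consistent selection rule must overlook effects whose size is any fixed multiple of $n^{-1/2}$. Its worst-case risk is therefore of larger order than $1/n$. This is the mechanism behind Theorem 1 of Yang (2005), which concerns linear families and a fixed design. Yang went on to name the ARIMA methodology of Box et al. (1994) as a practice that the theorem calls into question. He also conjectured that his companion result, the suboptimality of Bayesian model averaging, holds well beyond linear regression.

To turn a risk larger than $1/n$ into a charge of suboptimality, one needs to know that $1/n$ can be attained. For ARMA models this may seem obvious, since they have finitely many parameters. We show that it is false for every model with both an autoregressive and a moving average part. We then show that for these models consistent identification costs nothing in the minimax sense, even in the leading constant.

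### 1·2. *Formulation of the problem*

Let $\mathcal P_p$ be the set of real polynomials of degree at most $p$ with constant term one and no zero in the open unit disc. For $k=(p,q)$, put
$$\mathcal F_k=\{\psi=\theta/\phi:\ \phi\in\mathcal P_p,\ \theta\in\mathcal P_q\}.$$
We observe $Y=(Y_1,\ldots,Y_n)'$, where
$$\phi(B)Y_t=\theta(B)\varepsilon_t\quad(t=1,\ldots,n),\qquad Y_t=\varepsilon_t=0\quad(t\le0).$$
Here $B$ is the backshift operator, and $\varepsilon_1,\ldots,\varepsilon_n$ are independent normal errors with mean zero and known variance, taken to be one. The zero starting values are those of conditional least squares, and they allow integrated and seasonally integrated models to be included.

The candidate list is $\Gamma=\{0,\ldots,K\}^2$ for a fixed $K\ge1$, and we write $\mathcal F=\mathcal F_{(K,K)}$. The true order of $\psi$ is the pair of degrees of $\phi$ and $\theta$ after cancelling common factors. Let $\nu=\nu(k)=\min(p,q)$. We call $k$ *mixed* if $\nu\ge1$, and *pure* if $\nu=0$ and $k\ne(0,0)$.

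Let $f_\psi$ be the vector with entries $E_\psi(Y_t\mid Y_1,\ldots,Y_{t-1})$. Then $Y=f_\psi+\varepsilon$ is a regression model whose design points are the observed pasts. As in Yang (2005), the loss is the average squared error at the design points, so an estimator $\hat f$ has risk
$$R(\psi;\hat f;n)=n^{-1}E_\psi\|\hat f-f_\psi\|^2 .$$
The minimax risk is $R^*(k;n)=\inf_{\hat f}\sup_{\psi\in\mathcal F_k}R(\psi;\hat f;n)$, the infimum being over all estimators based on $Y$.

DEFINITION 1. *An estimator is minimax-rate optimal over $\mathcal F_k$ if the ratio of its maximum risk over $\mathcal F_k$ to $R^*(k;n)$ is bounded. It is asymptotically minimax if this ratio tends to one.*

Let $H_k$ be the convex hull of $\{f_\psi:\psi\in\mathcal F_k\}$, a compact set computed from $Y$. It contains the least squares fit and every posterior mean under model $k$. For a linear regression family, the corresponding hull is the family itself.

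DEFINITION 2. *A selection procedure reports an order $\hat k\in\Gamma$ and an estimate in $H_{\hat k}$. It is consistent if, for every fixed $\psi\in\mathcal F$, the probability that $\hat k$ is the true order tends to one.*

### 1·3. *Earlier work*

Later work on the conflict has mostly relaxed one of its two sides. Van Erven et al. (2012) combine consistency with optimality in cumulative risk. Van der Pas & Grünwald (2018) combine it with a worst-case risk within a factor $\log\log n$ of the optimum, for nested exponential families.

The classical theory of ARMA order selection holds the true process fixed. Hannan & Quinn (1979) and Hannan (1980) establish consistency of penalised likelihood criteria. Hannan (1982) found that the likelihood ratio statistic for ARMA$(1,1)$ against white noise diverges when cancelling roots may approach the unit circle; see also Veres (1987). This is the closest precursor of our Theorem 1, but it concerns one statistic at one process and does not determine the risk attainable uniformly. The logarithmic bound of Rissanen (1984) is of a different kind: it concerns accumulated sequential prediction errors and applies equally to pure autoregressions.

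Minimax rates $n^{-1}\log\log n$ and $n^{-1}\log n$ are known for piecewise constant signals and free-knot splines (Gao et al., 2020; Shen et al., 2022), and for predicting Markov chains (Falahatgar et al., 2016; Han et al., 2023). Gassiat & van Handel (2013, 2014) relate local entropy to order estimation in mixtures. We know of no earlier determination of the minimax rate, or its constant, over a full mixed ARMA family.

## 2. MIXED MODELS DO NOT HAVE THE PARAMETRIC RATE

THEOREM 1. *If $k$ is pure, then $nR^*(k;n)$ lies between two positive constants for all large $n$. If $k$ is mixed, then, as $n\to\infty$,*
$$nR^*(k;n)\sim\begin{cases}2\log\log n&(\nu=1),\\ 2\lfloor\nu/2\rfloor\log n&(\nu\ge2).\end{cases}$$

To first order, the risk of a mixed model does not depend on its number of parameters. For example, ARMA$(100,1)$ is asymptotically as easy as ARMA$(1,1)$, and easier than ARMA$(2,2)$.

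The reason is that an autoregressive root and a moving average root that nearly cancel can sit anywhere without taking the process far from white noise. At sample size $n$ there are about $\log n$ distinguishable positions for a real root, and about $n$ for a conjugate pair. At most $\nu$ roots can be cancelled, so the number of distinguishable configurations is about
$$V_k=n^{\lfloor\nu/2\rfloor}(\log n)^{\nu-2\lfloor\nu/2\rfloor}. \tag{1}$$
For mixed models, Theorem 1 says that $nR^*(k;n)\sim2\log V_k$. Most of the work lies in proving the upper bound uniformly, including at repeated and nearly cancelling roots on the unit circle.

*Remark* 1. The extra factor is not caused by unit roots or by extreme spectra. The lower bound uses only polynomials with no zero in the closed unit disc, and transfer functions $\psi$ that tend to one uniformly on that disc. Theorem 1 therefore remains true under the restriction $1/2\le|\psi(e^{i\omega})|\le2$.

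## 3. CAN CONSISTENCY AND MINIMAXITY BE SHARED?

Let $b_k=\log n$ if $\nu\ge2$, and $b_k=\log\log n$ otherwise. Fix $\lambda>8K$, and let $(\hat k,\hat\psi)$ minimise
$$\|Y-f_\psi\|^2+\mathrm{pen}(k),\qquad \mathrm{pen}(k)=\lambda(p+q)b_k, \tag{2}$$
over $k\in\Gamma$ and $\psi\in\mathcal F_k$. This is conditional least squares with a penalty of BIC type when $\nu\ge2$ and of Hannan–Quinn type otherwise. We have not tried to minimise $\lambda$.

THEOREM 2. *Criterion* (2) *is consistent. For every $k\in\Gamma$, the maximum risk of $f_{\hat\psi}$ over $\mathcal F_k$ is $O(b_k/n)$. In particular, it is minimax-rate optimal over every mixed model in $\Gamma$.*

With a better estimate than least squares, the constant can be attained as well. This gives a complete description of where the conflict occurs.

THEOREM 3. (i) *There is a consistent selection procedure that is asymptotically minimax over $\mathcal F_k$ simultaneously for all mixed $k\in\Gamma$.*

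(ii) *No consistent selection procedure is minimax-rate optimal over $\mathcal F_k$ for any pure $k\in\Gamma$.*

Part (ii) is Yang's argument, carried over to time series. Part (i) shows that the worst-case objection to consistent identification does not extend to mixed models.

*Remark* 2. By Lemma 4 in the Appendix and Jensen's inequality, any nonnegative penalty of size $O(\log n)$ gives maximum risk $O(n^{-1}\log n)$. Thus BIC itself is minimax-rate optimal whenever $\nu\ge2$.

*Remark* 3. The rates are not special to a loss evaluated at the design points. For mixed $k$, the minimax integrated squared error for the log spectrum $\log|\psi(e^{i\omega})|^2$ is also of order $b_k/n$, and criterion (2) attains it. This is proved at the end of the Appendix. We make no claim about the constant for that loss, or about out-of-sample forecast error.

## 4. BAYESIAN MODEL AVERAGING CAN BE MINIMAX-RATE OPTIMAL

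*Assumption* 1. The prior does not depend on $n$ and gives positive probability to every $k\in\Gamma$. Given $k\ne(0,0)$, the coefficients of $(\phi,\theta)$ have a density bounded away from zero on $\mathcal P_p\times\mathcal P_q$.

The uniform prior on the coefficients is an example.

THEOREM 4. *Under Assumption* 1, *the posterior mean of $f_\psi$ is minimax-rate optimal over every $\mathcal F_k$, $k\in\Gamma$, with $\nu\ge2$.*

Thus positive prior probability on smaller models need not make Bayesian model averaging suboptimal in rate. The general form of the conjecture in Yang (2005, § 4) fails already for ARMA$(2,2)$.

## APPENDIX

### *Proofs*

**Notation.** Throughout, $n$ is large. The letters $C$ and $c$ denote positive constants that may change from line to line and, unless indicated, depend only on $K$ and $\lambda$.

Let $S$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. Then
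$$Y=\psi(S)\varepsilon,\qquad f_\psi=(1-1/\psi)(S)Y,$$
and the likelihood is $L_\psi=(2\pi)^{-n/2}\exp(-\|Y-f_\psi\|^2/2)$.

For a power series $g=\sum g_jz^j$, let $\|g\|_2^2=\sum|g_j|^2$, let $\|g\|_\infty$ be its supremum norm on the unit disc, and put $g^{[s]}(z)=g\{(1-s)z\}$. Define
$$N_2(g)=n^{1/2}\|g^{[1/n]}\|_2,\qquad N_\infty(g)=\|g^{[1/n]}\|_\infty,\qquad d(\psi,\tilde\psi)=N_2\{\log(\psi/\tilde\psi)\},$$
with the branch of the logarithm that vanishes at zero. Then $d$ is a metric on $\mathcal F$.

The operator and Frobenius norms of $g(S)$ satisfy
$$\|g(S)\|_{\rm op}\le\|g\|_\infty,\qquad \|g(S)\|_F^2=\sum_{j<n}(n-j)g_j^2\le e^2N_2(g)^2. \tag{A1}$$
The Kullback–Leibler divergence is
$$E_\psi\log(L_\psi/L_{\tilde\psi})=\tfrac12\|(\psi/\tilde\psi-1)(S)\|_F^2. \tag{A2}$$
We also use the standard bound for Gaussian quadratic forms,
$$\mathrm{pr}(|\varepsilon'A\varepsilon-\operatorname{tr}A|>t\|A\|_F)\le2e^{-ct}\qquad(t>0). \tag{A3}$$

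If $h$ is a ratio of two members of $\mathcal F$, then $\log h$ is a sum of at most $M=4K$ terms $\pm\log(1-\alpha z)$ with $|\alpha|\le1$. Its $j$th coefficient is thus at most $M/j$ in modulus. Hence, for $0<s\le1$,
$$\|\log h\|_2^2\le2M^2,\qquad \|\log h-\log h^{[s]}\|_2^2\le M^2\sum_{j\ge1}\frac{\min(1,sj)^2}{j^2}\le3M^2s. \tag{A4}$$

LEMMA 1. *For such a ratio $h$, let $\beta=\max(\|h^{[s]}\|_\infty,\|1/h^{[s]}\|_\infty)$. Then*
$$\beta\le C(1+\|\log h^{[s]}\|_2^2/s)^{2M},\qquad \frac{\|\log h^{[s]}\|_2}{2\beta}\le\|h^{[s]}-1\|_2\le\beta\|\log h^{[s]}\|_2 .$$

*Proof.* On the circle $|z|=1-s$, each factor $1-\alpha z$ has modulus at least $s$. Between two points at angular distance $\omega$, the function $\log|h|$ therefore changes by at most $M\log(1+\omega/s)$. Its modulus attains $y=\log\beta$ on the circle, and so is at least $y/2$ within angle $s(e^{y/(2M)}-1)$ of that point. Thus
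$$\|\log h^{[s]}\|_2^2\ge\tfrac14y^2\min\{1,\ s(e^{y/(2M)}-1)/\pi\}.$$
If $y>3M$, then (A4) shows that the minimum is not one, and the bound on $\beta$ follows. If $y\le3M$, the bound is trivial.

The remaining inequalities follow from the pointwise bounds $|h-1|\le\beta|\log h|$ and $|\log|h||\le\beta|h-1|$. We also use that the mean square of $\log h$ on the circle is twice that of its real part, because $\log h(0)=0$. □

LEMMA 2. *For $\psi,\tilde\psi\in\mathcal F$, we have $E_\psi(L_{\tilde\psi}/L_\psi)^{1/2}\le C\exp\{-c\,d^2(\psi,\tilde\psi)\}$.*

*Proof.* Put $h=\psi/\tilde\psi$ and $d=d(\psi,\tilde\psi)$. Gaussian integration shows that the expectation equals $D(h)^{-1/2}$, where
$$D(h)=\det[\{I+h(S)'h(S)\}/2].$$
By the Cauchy–Binet formula, $2^nD(h)$ is the sum of the squares of all minors of $h(S)$, including the empty one. Replacing $h$ by $h^{[s]}$ multiplies a minor by $(1-s)^m$, where $m$ is the sum of its row indices minus the sum of its column indices. Since $h(S)$ is lower triangular, $m\ge0$ for every nonzero minor. Therefore $D(h)\ge D(h^{[s]})$.

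We may assume $d^2\ge12M^2$. Take $s=d^2/(12M^2n)$, which lies in $[1/n,1/6]$, and put $g=h^{[s]}$. By (A4),
$$d/(2n^{1/2})\le\|\log g\|_2\le d/n^{1/2}.$$
Lemma 1 now gives $\|g\|_\infty\le C$, $\|1/g\|_\infty\le C$ and $\|g-1\|_2^2\ge cd^2/n$. The singular values $\sigma_i$ of $g(S)$ thus lie in $[1/C,C]$, and their product is one. Hence
$$\log D(g)=\sum_i\log\frac{1+\sigma_i^2}{2\sigma_i}\ge c\sum_i(\sigma_i^2-1-2\log\sigma_i)=c\sum_{1\le j<n}(n-j)g_j^2 .$$
Since $dg/dz=g\;d(\log g)/dz$,
$$\sum_{j>n/2}g_j^2\le\frac4{n^2}\Big\|\frac{dg}{dz}\Big\|_2^2\le\frac C{n^2}\sum_{j\ge1}(1-s)^{2j}\le\frac Cn .$$
It follows that $\log D(g)\ge cd^2-C$. □

LEMMA 3. *Let $\psi_0\in\mathcal F$, $k\in\Gamma$, $x\ge1$ and $0<\delta\le1$. A subset of $\{\psi\in\mathcal F_k:d(\psi,\psi_0)\le x\}$ that is $\delta$-separated in $d$ has at most $CV_k(x/\delta)^C$ elements. If $k$ is the true order of $\psi_0$, then $V_k$ may be replaced by a constant depending on $\psi_0$ but not on $n$.*

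*Proof.* Taking reciprocals preserves $d$ and exchanges $p$ and $q$, so assume $p=\nu$. Write $\psi_0=\theta_0/\phi_0$ in lowest terms. For $\psi=\theta/\phi$ in the ball, put $h=\psi/\psi_0$. By Lemma 1, the quantities $N_\infty(h)$, $N_\infty(1/h)$ and $N_2(h-1)$ are at most $\beta=Cx^C$.

Let $\eta=\delta/(9\beta^4)$. Suppose that $\Phi\subset\mathcal P_p$ contains, for each denominator $\phi$ that occurs, some $\tilde\phi$ with $N_\infty(\phi/\tilde\phi-1)\le\eta$. Then $h-1$ is within $\eta\beta$, in the norm $N_2$, of
$$(h-1)\phi/\tilde\phi=(\theta\phi_0-\theta_0\phi)/(\tilde\phi\theta_0).$$
For fixed $\tilde\phi$, this function lies in a ball of radius $2\beta$ in a linear space of dimension $2K+1$. The functions $h$ are therefore covered by $|\Phi|(C/\eta)^{2K+1}$ balls of radius $2\eta\beta$. If $h$ and $\tilde h=\tilde\psi/\psi_0$ lie in the same ball, Lemma 1 gives
$$d(\psi,\tilde\psi)\le2\beta^3N_2(h-\tilde h)\le8\eta\beta^4<\delta .$$
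It remains to bound $|\Phi|$.

For $|\alpha|,|\tilde\alpha|\le1$,
$$N_\infty\Big(\frac{1-\alpha z}{1-\tilde\alpha z}-1\Big)\le\frac{|\alpha-\tilde\alpha|}{\max(1-|\tilde\alpha|,1/n)} .$$
Divide the closed disc into $O(\log n)$ annuli on which the denominator is of order $2^{-j}$, where $2^j\le n$. Use a grid of mesh $c\eta2^{-j}$ in the $j$th annulus. This takes $C\eta^{-1}\log n$ points for a real $\alpha$, and $C\eta^{-2}n$ points for a conjugate pair. Summing over the number $i$ of conjugate pairs gives
$$|\Phi|\le C\eta^{-p}\sum_{i\le p/2}n^i(\log n)^{p-2i}\le C\eta^{-p}V_k,$$
which proves the first assertion.

Now let $k$ be the true order of $\psi_0$. The function $(\phi,\theta)\mapsto\|\log h^{[1/2]}\|_2$ is continuous on the compact set $\mathcal P_p\times\mathcal P_q$. It vanishes only at $(\phi_0,\theta_0)$ and is at most $n^{-1/2}d(\psi,\psi_0)$. Also, $\phi_0$ and $\theta_0$ have no common zero. Hence there is $\delta_0>0$, depending on $\psi_0$, with the following property: if $x\le\delta_0n^{1/2}$, then at every point of the disc at least one of $|\phi/\phi_0|$ and $|\theta/\theta_0|$ lies in $[1/2,2]$.

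In that case $N_\infty(\phi/\phi_0)$ and $N_\infty(\phi_0/\phi)$ are at most $2\beta$. The functions $\phi/\phi_0$ belong to a linear space of dimension $p+1$. An $\eta/(2\beta)$-net of those that occur provides a set $\Phi$ of size at most $(C\beta^2/\eta)^{p+1}$. If instead $x>\delta_0n^{1/2}$, then $V_k\le C(\psi_0)x^C$ and the first assertion suffices. □

Let $\mathcal N_k$ be a maximal $\delta_*$-separated subset of $\mathcal F_k$. The constant $\delta_*\le1/2$ depends only on $K$ and is fixed in the next proof. Summing Lemma 3 over dyadic shells shows that, for a sufficiently large constant $a$,
$$W_k(\psi):=\sum_{v\in\mathcal N_k}\{1+d(\psi,v)\}^{-a}\le CV_k\qquad(\psi\in\mathcal F). \tag{A5}$$
It also shows that $W_k(\psi)\le C(\psi)$ when $k$ is the true order of $\psi$.

The next lemma is a likelihood ratio inequality in the tradition of Le Cam (1973) and Wong & Shen (1995).

LEMMA 4. *There is $c_0>0$, depending only on $K$, such that for all $\psi_0\in\mathcal F$ and $k\in\Gamma$ the variable*
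$$\Xi_k=\sup_{\psi\in\mathcal F_k}(L_\psi/L_{\psi_0})^{1/2}\exp\{c_0\|f_\psi-f_{\psi_0}\|^2+c_0d^2(\psi,\psi_0)\}$$
*satisfies $E_{\psi_0}\Xi_k\le CV_k^2$.*

*Proof.* For $v\in\mathcal N_k$, let $\mathcal C_v=\{\psi\in\mathcal F_k:d(\psi,v)\le\delta_*\}$ and
$$Z_v=\sup_{\psi\in\mathcal C_v}\{\log(L_\psi/L_v)+\|f_\psi-f_v\|^2/2\}.$$
Under $v$, the expression in braces equals $\varepsilon'A_\psi\varepsilon$, where $A_\psi=(1-v/\psi)(S)$ has trace zero. By (A1) and Lemma 1, $\|A_\psi-A_{\tilde\psi}\|_F\le Cd(\psi,\tilde\psi)$ on $\mathcal C_v$.

Chain from $v$ through nets of $\mathcal C_v$ of mesh $\delta_*2^{-j}$, for $j\ge1$. By Lemma 3, level $j$ has at most $CV_k(2^j/\delta_*)^C$ links. By (A3) and a union bound, outside an event of probability $Ce^{-t}$ every increment at every level $j$ is at most
$$C\delta_*2^{-j}\{\log(V_k/\delta_*)+j+t\}.$$
Summing over $j$ gives $Z_v\le C\delta_*\{\log(V_k/\delta_*)+t\}$ outside that event, with $C$ independent of $\delta_*$. Fix $\delta_*$ small enough that this implies $E_ve^{2Z_v}\le CV_k$.

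Put $\Lambda=L_v/L_{\psi_0}$ and $\Delta=f_v-f_{\psi_0}$. For $c_0\le1/64$ and $\psi\in\mathcal C_v$,
$$(L_\psi/L_{\psi_0})^{1/2}e^{c_0\|f_\psi-f_{\psi_0}\|^2}\le(\Lambda e^{2Z_v})^{1/4}\,(\Lambda^{1/2}e^{\|\Delta\|^2/8})^{1/4}\,(\Lambda^{1/2})^{1/4}.$$
Under $\psi_0$, the first bracket on the right has mean $E_ve^{2Z_v}$. The second equals $\exp(\varepsilon'\Delta/2-\|\Delta\|^2/8)$, which has mean one because $\Delta_t$ depends only on the past. The third is controlled by Lemma 2.

By Hölder's inequality, the right-hand side has mean at most $CV_k^{1/4}\exp\{-cd^2(v,\psi_0)\}$. Take $c_0$ small, use $d^2(\psi,\psi_0)\le2d^2(v,\psi_0)+1$, and sum over $v$ by (A5). □

LEMMA 5. *For $\psi\in\mathcal F_k$, the minimiser of* (2) *satisfies*
$$E_\psi\{\|f_{\hat\psi}-f_\psi\|^2+d^2(\hat\psi,\psi)+b_{\hat k}\}\le Cb_k .$$

*Proof.* By definition, $2\log(L_{\hat\psi}/L_\psi)\ge\mathrm{pen}(\hat k)-\mathrm{pen}(k)$. Taking $\psi_0=\psi$ in Lemma 4, we obtain
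$$\exp\{c_0\|f_{\hat\psi}-f_\psi\|^2+c_0d^2(\hat\psi,\psi)+\mathrm{pen}(\hat k)/8\}\le e^{\mathrm{pen}(k)/4}\sum_{j\in\Gamma}e^{-\mathrm{pen}(j)/8}\,\Xi_j .$$
Since $2\log V_j\le2\nu(j)b_j\le\mathrm{pen}(j)/8$, the sum has bounded mean. Apply Jensen's inequality and note that $b_{\hat k}\le b_k+\mathrm{pen}(\hat k)$. □

The constant 2 comes from the likelihood ratio identity of Kailath (1969) and Duncan (1970), which we use in a pathwise form. For the use of mixtures over nets to bound minimax risks, see Yang & Barron (1999).

LEMMA 6. *Let $\pi$ be a finitely supported probability on $\mathcal F$, and put $L_\pi=\sum_v\pi(v)L_v$. There is an estimator $\mu^\pi$, depending on $Y$ and on $n$ independent Brownian bridges, with the following property. For each $\psi\in\mathcal F$ and $0<\kappa<1$, there is a positive variable $T_\pi$ with $E_\psi T_\pi\le1$ and*
$$(1-\kappa)\|\mu^\pi-f_\psi\|^2\le2\log(L_\psi/L_\pi)+(2/\kappa)\log T_\pi .$$

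*Proof.* Interpolate the partial sums of $Y$ by the bridges, obtaining a process $X$ on $[0,n]$. Write $f_v(s)=f_{v,\lceil s\rceil}$. Under $\psi$ we have $dX=f_\psi(s)\,ds+dU$, where $U$ is a standard Brownian motion. Define
$$\ell_v(s)=\exp\Big(\int_0^sf_v\,dX-\frac12\int_0^sf_v^2\Big),\qquad \ell=\sum_v\pi(v)\ell_v,\qquad \mu=\sum_v\pi(v)\ell_vf_v/\ell .$$
Then $d\ell=\ell\mu\,dX$ and $\ell_\psi(n)/\ell(n)=L_\psi/L_\pi$. Itô's formula gives
$$\log(L_\psi/L_\pi)=Q/2-G,\qquad Q=\int_0^n(\mu-f_\psi)^2\,ds,\qquad G=\int_0^n(\mu-f_\psi)\,dU .$$
The variable $T_\pi=\exp(\kappa G-\kappa^2Q/2)$ has mean at most one, and
$$(1-\kappa)Q=2\log(L_\psi/L_\pi)+(2/\kappa)\log T_\pi .$$
Set $\mu^\pi_t=\int_{t-1}^t\mu(s)\,ds$. Then $\|\mu^\pi-f_\psi\|^2\le Q$. □

We next centre $\pi$ near $\hat\psi$. The centre is randomised so that its dependence on the data costs little, a device used for data-dependent priors by Dziugaite & Roy (2018).

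LEMMA 7. *There is an estimator $\tilde f$ such that, for all $k\in\Gamma$ and $\psi\in\mathcal F_k$,*
$$E_\psi\|\tilde f-f_\psi\|^2\le2\log W_k(\psi)+Cb_k^{3/4}.$$

*Proof.* Let $\rho_j(v\mid\psi)$ be the probability on $\mathcal N_j$ proportional to $e^{-d(\psi,v)}$. Given $Y$, draw $u_j$ from $\rho_j(\cdot\mid\hat\psi)$ for each $j\in\Gamma$, independently of one another and of the bridges. Write $u=(u_j)_{j\in\Gamma}$. Let $\pi_u$ be the average over $j$ of the probabilities
$$\{1+d(u_j,v)\}^{-a}/W_j(u_j)\qquad(v\in\mathcal N_j).$$
Put $\tilde f=E(\mu^{\pi_u}\mid Y)$. By convexity, it suffices to bound the risk of $\mu^{\pi_u}$.

Write $\hat d=d(\hat\psi,\psi)$, so that $E_\psi\hat d\le Cb_k^{1/2}$ by Lemma 5. The triangle inequality gives $\rho_j(v\mid\hat\psi)\le e^{2\hat d}\rho_j(v\mid\psi)$, and $\rho_j(\cdot\mid\psi)$ is not random. Therefore
$$E_\psi\big(T_{\pi_u}e^{-2|\Gamma|\hat d}\big)\le1,\qquad E_\psi e^{d(\psi,u_k)/2-2\hat d}\le\frac{\sum_{v\in\mathcal N_k}e^{-d(\psi,v)/2}}{\sum_{v\in\mathcal N_k}e^{-d(\psi,v)}}\le CV_k .$$
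The last step uses (A5) and the existence of $v_0\in\mathcal N_k$ with $d(\psi,v_0)\le\delta_*$. By Jensen's inequality,
$$E_\psi\log T_{\pi_u}\le Cb_k^{1/2},\qquad E_\psi d(\psi,u_k)\le Cb_k .$$

Since $W_k(u_k)\le\{1+d(\psi,u_k)\}^aW_k(\psi)$, keeping only the term $v_0$ in $L_{\pi_u}$ gives
$$\log(L_\psi/L_{\pi_u})\le\log(L_\psi/L_{v_0})+\log W_k(\psi)+2a\log\{1+d(\psi,u_k)\}+C .$$
The first term on the right has bounded mean, by (A1), (A2) and Lemma 1. Lemma 6 now yields
$$(1-\kappa)E_\psi\|\mu^{\pi_u}-f_\psi\|^2\le2\log W_k(\psi)+C\log(2+b_k)+Cb_k^{1/2}/\kappa .$$
The estimator does not depend on $\kappa$. Take $\kappa=b_k^{-1/4}/2$ and use $\log W_k(\psi)\le Cb_k$. □

LEMMA 8. *Let $k\ne(0,0)$. Suppose that, along a sequence of sample sizes, $\|\hat f\|\to0$ in probability under white noise, $\psi=1$. Then $n\sup_{\psi\in\mathcal F_k}R(\psi;\hat f;n)\to\infty$ along that sequence.*

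*Proof.* Fix $x>0$. Let $\psi_n=(1-xn^{-1/2}z)^{-1}$ if $p\ge1$, and $\psi_n=1+xn^{-1/2}z$ otherwise. The matrix $A_n=(\psi_n-1)(S)$ satisfies $\|A_n\|_F\to x$ and $\|A_n\|_{\rm op}\to0$. Thus $\|f_{\psi_n}\|=\|A_n\varepsilon\|\to x$ in probability under $\psi_n$.

By (A2), the divergence of $\psi_n$ from white noise is bounded. Events whose probability tends to zero under white noise therefore have the same property under $\psi_n$. Hence $\|\hat f-f_{\psi_n}\|\to x$ in probability under $\psi_n$, and $x$ is arbitrary. □

*Proof of Theorem* 1. Let $k$ be pure, so that $V_k=1$. Lemma 4 and Jensen's inequality show that least squares over $\mathcal F_k$ has maximum risk at most $C/n$. If $nR^*(k;n)$ tended to zero along a subsequence, nearly minimax estimators would contradict Lemma 8.

Let $k$ be mixed. Lemma 7 and (A5) give $nR^*(k;n)\le\{2+o(1)\}\log V_k$. For the lower bound we adapt the argument for sparse normal means (Donoho et al., 1992), in three steps. Fix $0<\delta<1/4$, on which constants may now depend, and put $l=\max(1,\lfloor\nu/2\rfloor)$.

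*Step* 1: *the alternatives.* If $\nu=1$, let $J=\lfloor\log n/(2\log\log n)\rfloor$ and
$$g_i(z)=\frac{(1-\alpha_i^2)^{1/2}z}{1-\alpha_iz},\qquad \alpha_i=1-(\log n)^{-i}\qquad(i=1,\ldots,J).$$
These series have $\|g_i\|_2=1$, and their pairwise inner products are at most $2(\log n)^{-1/2}$.

If $\nu\ge2$, let $J=\lfloor n^{1-2\delta}\rfloor$, $r=1-n^{\delta-1}$ and $\omega_i=1+i/J$. Let $g_i$ be the series
$$\sum_{t\ge1}r^t\sin(t\omega_i)z^t=\frac{rz\sin\omega_i}{1-2rz\cos\omega_i+r^2z^2},$$
normalised so that $\|g_i\|_2=1$. Summing geometric series shows that, before normalisation, the squared norms are of order $n^{1-\delta}$ and the pairwise inner products are $O(J)$.

In both cases, uniformly in $i\ne j$,
$$\langle g_i,g_j\rangle\to0,\qquad \|g_i\|_\infty^2\le Cn^{1-\delta},\qquad \sum_t t\,g_{i,t}^2=o(n). \tag{A6}$$

Put $\tau^2=2(1-\delta)n^{-1}\log J$. For $\iota=(i_1,\ldots,i_l)$, define $\psi_\iota$ by
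$$1/\psi_\iota=1-\tau(g_{i_1}+\cdots+g_{i_l}).$$
This rational function has numerator and denominator of degree at most $\nu$, and it tends to one uniformly on the closed disc. Hence $\psi_\iota\in\mathcal F_k$. With $e_i=n^{-1/2}g_i(S)Y$, we have
$$f_{\psi_\iota}=\tau n^{1/2}(e_{i_1}+\cdots+e_{i_l}).$$

Under $\psi_\iota$, the product $e_i'e_j$ is a quadratic form in $\varepsilon$. By (A1) and (A6), its matrix has trace $1_{\{i=j\}}+o(1)$ and Frobenius norm $O(n^{-\delta/2})$. By (A3) and a union bound, there is $\gamma_n\to0$ such that the event
$$\mathcal G=\big\{\max_{i,j}|e_i'e_j-1_{\{i=j\}}|\le\gamma_n\big\}$$
has probability tending to one, uniformly in $\iota$.

*Step* 2: *no component can be located.* Given an estimator $\hat f$, put $w=\hat f/(\tau n^{1/2})$. Define $\mathcal D=\{i:w'e_i\ge\delta\}$ if $\mathcal G$ holds and $\|w\|\le3l^{1/2}$, and let $\mathcal D$ be empty otherwise. The Cauchy–Schwarz inequality gives
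$$\delta^2|\mathcal D|^2\le9l(|\mathcal D|+\gamma_n|\mathcal D|^2),$$
so $|\mathcal D|\le18l/\delta^2$ for large $n$.

Draw $\iota$ uniformly from $\{1,\ldots,J\}^l$. Fix $m\le l$, and let $\psi_-$ be defined like $\psi_\iota$ with the $m$th term omitted. Under $\psi_\iota$,
$$\log(L_{\psi_\iota}/L_{\psi_-})=\varepsilon'\Delta+\|\Delta\|^2/2,\qquad \Delta=\tau n^{1/2}e_{i_m}.$$
The first term is a martingale sum with variance $O(\log J)$. On $\mathcal G$, the second is $\{1-\delta+o(1)\}\log J$. The likelihood ratio is therefore at most $J^{1-\delta/2}$ with probability tending to one.

Under $\psi_-$, the data are independent of $i_m$. Changing measure gives
$$\mathrm{pr}(i_m\in\mathcal D)\le o(1)+J^{1-\delta/2}\,\frac{18l}{\delta^2J}\to0 .$$

*Step* 3: *the risk.* With probability tending to one, $\mathcal G$ holds, the indices $i_1,\ldots,i_l$ are distinct, and none of them lies in $\mathcal D$. The vector $\bar e=e_{i_1}+\cdots+e_{i_l}$ then has $\|\bar e\|^2=l+o(1)$. If $\|w\|>3l^{1/2}$, then $\|w-\bar e\|\ge l^{1/2}$. Otherwise
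$$\|w-\bar e\|\ge(\bar e-w)'\bar e/\|\bar e\|\ge\{1-\delta-o(1)\}l^{1/2}.$$
All these bounds are uniform in $\hat f$, so
$$nR^*(k;n)\ge\{2(1-\delta)^3-o(1)\}\,l\log J .$$
Since $l\log J\ge\{1-2\delta-o(1)\}\log V_k$, letting $\delta\to0$ completes the proof. □

*Proof of Theorem* 2. The risk bound is Lemma 5, and its optimality for mixed models follows from Theorem 1.

For consistency, fix $\psi$ with true order $k$, and let $j\ne k$. If $\psi\notin\mathcal F_j$, compactness as in Lemma 3 gives $d^2(\psi,\mathcal F_j)\ge c(\psi)n$. By Lemma 5 and Markov's inequality, $\mathrm{pr}_\psi(\hat k=j)\to0$.

If $\psi\in\mathcal F_j$, then $j\ge k$ coordinatewise, so $\mathrm{pen}(j)-\mathrm{pen}(k)\ge\lambda b_j$. The event $\hat k=j$ then forces $\Xi_j\ge e^{\lambda b_j/4}$. By Lemma 4, its probability is at most $C\exp\{(2K-\lambda/4)b_j\}$, which tends to zero. □

*Proof of Theorem* 3. For (i), take $\hat k$ from (2) and $\tilde f$ from Lemma 7. Select $\hat k$ if the squared distance from $\tilde f$ to $H_{\hat k}$ is at most $b_{\hat k}^{7/8}$, and select $(K,K)$ otherwise. Report the projection $f^*$ of $\tilde f$ on the hull of the selected model.

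Projection on $H_{(K,K)}$ cannot increase the distance to $f_\psi$. In either case, therefore,
$$\|f^*-f_\psi\|\le\|\tilde f-f_\psi\|+b_{\hat k}^{7/16}.$$
For mixed $k$ we have $b_k\le\log V_k$. Lemmas 5 and 7, (A5) and Minkowski's inequality give, uniformly over $\mathcal F_k$,
$$E_\psi\|f^*-f_\psi\|^2\le\{(2\log V_k+Cb_k^{3/4})^{1/2}+Cb_k^{7/16}\}^2=\{2+o(1)\}\log V_k .$$
By Theorem 1, the procedure is asymptotically minimax.

Now fix any $\psi\in\mathcal F$, with true order $k$. Then $W_k(\psi)$ is bounded in $n$, so Lemma 7 gives $E_\psi\|\tilde f-f_\psi\|^2=o(b_k^{7/8})$. Since $f_\psi\in H_k$ and $\mathrm{pr}_\psi(\hat k=k)\to1$, the procedure selects $k$ with probability tending to one.

For (ii), note that $H_{(0,0)}=\{0\}$. Under white noise, a consistent procedure thus reports zero with probability tending to one. Apply Lemma 8 and Theorem 1. □

*Proof of Theorem* 4. Constants may now depend on the prior $\pi$. Let $\psi=\theta/\phi\in\mathcal F_k$.

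The polynomial $\phi^{[1/n^2]}$ has modulus at least $n^{-2K}$ on the closed disc. Perturb its coefficients of $z,\ldots,z^p$ by a total of at most $n^{-2K-1}$. The result $\tilde\phi$ lies in $\mathcal P_p$ and satisfies $N_\infty(\tilde\phi/\phi-1)\le C/n$. The same construction applies to $\theta$.

By (A1) and (A2), there is thus a set of prior probability at least $n^{-C}$ on which $E_\psi\log(L_\psi/L_{\tilde\psi})\le C$. By Jensen's inequality, the marginal likelihood $L_\pi$ satisfies $E_\psi\log(L_\psi/L_\pi)\le C\log n$.

Let $\Xi=\Xi_{(K,K)}$, with $\psi_0=\psi$. By its definition,
$$\int\exp(2c_0\|f_{\tilde\psi}-f_\psi\|^2)\,\pi(d\tilde\psi\mid Y)\le\Xi^2L_\psi/L_\pi .$$
By Jensen's inequality and Lemma 4, the posterior mean $\hat f_B$ satisfies
$$2c_0E_\psi\|\hat f_B-f_\psi\|^2\le2\log E_\psi\Xi+C\log n\le C\log n .$$
When $\nu\ge2$, this is the minimax order. □

*Proof of Remark* 3. The mean square over frequencies of $\log|\hat\psi|^2-\log|\psi|^2$ equals $2\|\log(\hat\psi/\psi)\|_2^2$. By (A4), this is at most $C\{1+d^2(\hat\psi,\psi)\}/n$, and Lemma 5 gives the upper bound.

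For the lower bound, note that in $L_2$ of the circle
$$\log|\psi_\iota|^2=2\tau\sum_m\operatorname{Re}g_{i_m}+o(\tau).$$
The functions $2^{1/2}\operatorname{Re}g_i$ have inner products $\langle g_i,g_j\rangle$. Steps 2 and 3 in the proof of Theorem 1 apply with these functions in place of the $e_i$ in the definitions of $\mathcal D$ and $\bar e$, and with $w$ equal to the estimated log spectrum divided by $2^{1/2}\tau$. The likelihood ratio calculation is unchanged. The resulting lower bound is of order $\tau^2$, which is of order $b_k/n$. □
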